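\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\pr{\mathrm{pr}}
\def\ii{\mathrm{i}}
\def\K{\mathcal{K}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\begin{center}
{\LARGE\bf Sample Splitting with Signed Weights:\\[2mm] Exactly Independent Estimators from the Whole Sample}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

An analyst who builds a score on one half of a sample and estimates its effect on the other half works with two independent pieces, whatever the distribution of the data, and pays with doubled variances. Averaging over many splits restores the precision but gives up the independence. We determine what the independence has to cost. First, every method that produces two independent outputs under all distributions is an average over sample splits in which the two rules may use negative weights. Second, negative weights help. Two asymptotically linear estimators with uncorrelated influence functions can be changed by $o_P(n^{-1/2})$ so that they become exactly independent, in finite samples and under every distribution. Two scalar estimators with asymptotic correlation $\rho$ can be made exactly independent with their variances inflated by $1+t$ and $1+\rho^2/t$, for any $t>0$. No regular method does better, and ordinary splitting always pays the price for $\rho^2=1$. The second estimator may be chosen after the first has been seen. This yields confidence intervals with finite-sample coverage conditional on the fitted score.

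\medskip\noindent
\underline{\bf Short title}: Sample Splitting with Signed Weights

\section{Introduction}\label{sec:intro}

A risk score is often built and evaluated on one cohort. Splitting the cohort (Cox, 1975) keeps the two steps apart in a strong sense. The validation data are independent of the fitted score, at every sample size and for every distribution. The score can then be treated as if it had been fixed in advance. The drawback is that each step sees only part of the data.

Kravitz, Carroll and Ruppert (2019a) met this problem when constructing a physical activity score. They showed that the average over many splits is asymptotically equivalent to the solution of stacked estimating equations on the whole sample. Averaging thus recovers the lost precision, but it gives up the independence that made splitting attractive to practitioners. Their companion paper calibrates a test by simulation (Kravitz et al., 2019b), and they knew of no exact confidence interval. When the first stage is unrestricted, intervals based on averaged splits can undercover badly (Du et al., 2026).

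Must one choose between independence and precision? Data fission and data thinning produce independent pieces without dividing the observations (Rasines and Young, 2023; Neufeld et al., 2024; Leiner et al., 2025; Dharamshi et al., 2025). Their independence is exact only within a specified family of distributions. For general M-estimators, adding normal noise gives guarantees that are asymptotic (Tian and Taylor, 2018; Perry et al., 2026); see Neufeld et al.\ (2026) for a review. To our knowledge, sample splitting has been the only way to obtain two informative pieces that are exactly independent under every distribution.

We characterize all such methods and show that some of them are much more efficient than splitting. The idea is to average \emph{signed distributions} over the splits, where Kravitz et al.\ (2019a) average estimates. Each half of the data deconvolves away some of the noise caused by splitting. On a single split this produces negative probabilities. We arrange that the average over all splits is a probability distribution for every data set, and we draw from it once. The draw has exactly independent components, and its limiting variance is the smallest that independence allows.

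Several ingredients are borrowed. The limit law is the one familiar from Gaussian fission; the new point is that independence holds exactly. The degree of a functional and the uniqueness of symmetric unbiased estimators come from Halmos (1946). Paired half-samples come from McCarthy (1969), and deconvolution with a band-limited kernel from Stefanski and Carroll (1990). Lou et al.\ (2024) use signed kernels to obtain approximate reductions between parametric models.

Section~\ref{sec:example} gives a small example. Section~\ref{sec:method} contains the characterization and the construction. Section~\ref{sec:theory} has the main theorem, a matching lower bound and the confidence intervals. Section~\ref{sec:scoring} returns to scoring, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

\section{Motivating Example: Three Binary Observations}\label{sec:example}

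Take three Bernoulli$(\mu)$ observations, two for training and one for validation. The training rule reports $U=0$ if its two observations agree. If they differ, it puts weight $5/4$ on $U=1$ and weight $-1/4$ on $U=0$. The validation rule reports its observation as $V$ with probability $2/3$, and reports the opposite value otherwise.

The training rule cannot be carried out. However, if we multiply the two sets of weights and average over the three splits, we obtain proper probabilities:
\begin{center}
\begin{tabular}{|c|cccc|}\hline\hline
Number of ones & $(U,V)=(1,1)$ & $(1,0)$ & $(0,1)$ & $(0,0)$\\ \hline
0 & 0 & 0 & 1/3 & 2/3\\
1 & 5/18 & 5/9 & 1/6 & 0\\
2 & 5/9 & 5/18 & 0 & 1/6\\
3 & 0 & 0 & 2/3 & 1/3\\ \hline\hline
\end{tabular}
\end{center}
A draw from the appropriate row satisfies
\[
\pr(U=1)=\tfrac52\mu(1-\mu),\qquad \pr(V=1)=\tfrac13(1+\mu),\qquad \pr(U=V=1)=\tfrac56\mu(1-\mu)(1+\mu).
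\]
Hence $U$ and $V$ are independent for every $\mu$. No ordinary split into groups of fixed sizes has these laws. Indeed, $V$ needs at least one observation. An event based on the other two that is impossible at $\mu=0$ and $\mu=1$ has probability at most $2\mu(1-\mu)$.

\section{Signed Splitting Methodology}\label{sec:method}

\subsection{Basic Formulation}\label{sec:basic}

Let $O_1,\dots,O_n$ be independent with common distribution $P$ on a standard Borel space $\mathcal O$ having at least two points. A method draws a pair $(U,V)$ from a known Markov kernel $Q(\cdot\mid O_1,\dots,O_n)$. We call it a \emph{separation} if $U$ and $V$ are independent under every $P$. A random permutation of the sample makes $Q$ symmetric in the observations and leaves the law of $(U,V)$ unchanged.

A \emph{signed rule} on $r$ observations is a kernel $F(\cdot\mid o_1,\dots,o_r)$ whose values are signed measures with total mass one and uniformly bounded total variation.

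\begin{theorem}\label{thm:rep}
Let $Q$ be symmetric.
\begin{itemize}
\item[(a)] $Q$ is a separation if and only if there are an $r\in\{0,\dots,n\}$ and symmetric signed rules $F$ and $G$, on $r$ and $n-r$ observations, such that for every $o\in\mathcal O^n$
\begin{equation}\label{eq:rep}
Q(\cdot\mid o)=\binom nr^{-1}\sum_{|I|=r}F(\cdot\mid o_I)\otimes G(\cdot\mid o_{I^c}).
\end{equation}
\item[(b)] If $Q$ is a separation and $V$ has law $P^m$ under every $P$, then (\ref{eq:rep}) holds with $r=n-m$ and with $F$ and $G$ nonnegative.
\item[(c)] If $Q$ is a separation and the unordered sample is almost surely a fixed function of $(U,V)$ under every $P$, then $F$ and $G$ are nonnegative. Moreover, the unordered input of each rule can be recovered from its output.
\end{itemize}
\end{theorem}

By (b) and (c), ordinary splitting is the only possibility if one piece must be a fresh sample, or if nothing at all may be lost. Part (c) is a converse to the observation of Dharamshi et al.\ (2025) that sample splitting is a form of data thinning. Some limitations of splitting also apply to every separation.

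\begin{corollary}\label{cor:highdim}
Let $O=(X,Y)\in\mathbb R^{d+1}$ with $d>n/2$, and let $P_\theta$ be given by $X\sim N(0,I_d)$ and $Y\mid X\sim N(X\trans\theta,1)$. In every separation one of the pieces, say $U$, satisfies
$\inf_\theta\pr_\theta\{|T(U)-\theta_l|\le R\}=0$
for every estimator $T$, coordinate $l$ and radius $R$.
\end{corollary}

For parameters of fixed dimension the situation is much better, as we now show.

\subsection{Separating Two Sample Means}\label{sec:means}

Let $x_j=(\xi_j,\eta_j)\in[-M,M]^k$ for $j=1,\dots,N$, where $N$ is even and $M\ge1$. Partition vectors and matrices according to $(\xi,\eta)$. Let $\mathcal S$ be the set of nonnegative definite $k\times k$ matrices with entries bounded by $2M^2$. The analyst chooses the desired covariance matrices $A(S_{11})$ and $B(S)$ of the two outputs, as functions of the covariance matrix $S$ of the data. We require them to be Lipschitz on $\mathcal S$ with a constant $\Lambda\ge1$, and to satisfy
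\begin{equation}\label{eq:budget}
D(S)=\diag\{A(S_{11}),B(S)\}-S\succeq0\qquad\text{for all }S\in\mathcal S.
\end{equation}

Group the data into $N/2$ pairs with half-differences $d_j=(x_{2j-1}-x_{2j})/2$. For a set $I$ of pairs, the \emph{pair covariance} is $S^I=2|I|^{-1}\sum_{j\in I}d_jd_j\trans$. Write $\wh S$ for the pair covariance of all pairs, and put $L=\lfloor N^{1/2}\rfloor$.

A split assigns a set $I_1$ of $L$ whole pairs to training and a disjoint set $I_2$ of $L$ whole pairs to validation. Each remaining pair is divided, with one member going to each side. Let $\bar\xi_{in}$ be the mean of $\xi$ over the training members of the divided pairs. Let $\bar\eta_{out}$ be the mean of $\eta$ over their validation members.

We use the density $\nu$ and its characteristic function $\phi_\nu$,
\[
\nu(y)=\frac{\cosh 1-\cos y}{\pi(1+y^2)\sinh 1},\qquad
\phi_\nu(\omega)=\frac{\sinh\{(1-|\omega|)_+\}}{\sinh 1}.
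\]
For vector arguments, both denote products over the coordinates. Given a bandwidth $0<\tau\le1$, define
\begin{align}
f_{in}(\omega_1)&=\phi_\nu(\tau\omega_1)\exp\Big[\ii N^{1/2}\omega_1\trans\bar\xi_{in}+\tfrac12\omega_1\trans\{2S^{I_1}_{11}-A(S^{I_1}_{11})\}\omega_1\Big],\nonumber\\
f_{out}(\omega_2)&=\phi_\nu(\tau\omega_2)\exp\Big[\ii N^{1/2}\omega_2\trans\bar\eta_{out}+\tfrac12\omega_2\trans\{2S^{I_2}_{22}-B(S^{I_2})\}\omega_2\Big],\nonumber\\
\Phi(\omega)&=\ave\, f_{in}(\omega_1)f_{out}(\omega_2),\label{eq:Phi}
\end{align}
where the average is over all splits. Each factor uses one half of the data. The quadratic term in its exponent removes the variance of a half-sample mean and puts the desired variance in its place.

\begin{theorem}\label{thm:means}
There is a $\gamma_k>0$, depending only on $k$, such that the following hold whenever
\begin{equation}\label{eq:cond}
\Lambda M^2\le\gamma_k\tau^2N^{1/4}.
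\end{equation}
\begin{itemize}
\item[(a)] For every data set, $\Phi$ is the characteristic function of a positive continuous density. A draw $N^{1/2}(U,V)$ from it can be written as
\begin{equation}\label{eq:draw}
N^{1/2}(U,V)=N^{1/2}\bar x+D(\wh S)^{1/2}Z+\tau\zeta.
\end{equation}
Given the data, $Z$ is standard normal, and $\zeta$ is independent of $Z$ with density at most $3\nu/2$.
\item[(b)] The law of $U$ given the data depends neither on $\eta_1,\dots,\eta_N$ nor on $B$.
\item[(c)] If the $x_j$ are independent and identically distributed, then $U$ and $V$ are independent.
\end{itemize}
\end{theorem}

For example, let $\xi$ and $\eta$ be bounded scalars, and take $\tau=N^{-1/13}$, $A=S_{11}+\tau$ and $B=S_{22}+S_{12}^2/\tau$. For large $N$ the outputs are independent under every distribution. Whenever $\xi$ and $\eta$ are uncorrelated, the outputs equal the two full-sample means up to $o_P(N^{-1/2})$.

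\subsection{Separating Two Estimators}\label{sec:estimators}

Let $\wh\theta\in\mathbb R^p$ be any estimator, defined at every sample size. Let $\wh\beta(a)\in\mathbb R^q$ be a jointly measurable family of estimators. The index $a$ specifies the second-stage analysis. For instance, $a$ may be the parameter of a score, and $\wh\beta(a)$ the regression coefficient on that score.

Fix $t>0$ and an even $N$, and set $M=\log N$, $\epsilon=M^{-1/3}$ and $\tau=N^{-1/10}$. Form $N+2L+2$ disjoint blocks, each of size $b=\lfloor n/(N+2L+2)\rfloor\ge1$. Of these, $N$ are working blocks, with estimates $\wh\theta_j$ and $\wh\beta_j(a)$. Two are anchor blocks, the first giving $\wh\theta_0$ and the second giving $\wh\beta_*(a)$. The other $2L$ are spare blocks, kept for variance estimation. Encode block $j$ by
\[
\xi_j=M\exp(\ii b^{1/2}\wh\theta_j/M)\in\mathbb C^p=\mathbb R^{2p},\qquad
\eta_j=\big[b^{1/2}\{\wh\beta_j(a)-\wh\beta_*(a)\}\big]_M .
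\]
All operations are coordinatewise, and $[\cdot]_M$ clips to $[-M,M]$. The periodic encoding makes $\xi_j$ bounded without a centering estimate that the two sides would have to share.

Apply Section~\ref{sec:means} to the working blocks, with
\begin{equation}\label{eq:AB}
A=S_{11}+t(S_{11}+\epsilon I),\qquad B=S_{22}+t^{-1}S_{21}(S_{11}+\epsilon I)^{-1}S_{12}.
\end{equation}
Condition (\ref{eq:budget}) holds because the leading block of $D(S)$ is positive definite and has zero Schur complement. We may take $\Lambda=O(M^5)$, so (\ref{eq:cond}) holds for all $N\ge N_0(p,q,t)$.

In the first stage, draw $U$ from its marginal density given the data, and release
\[
\wt\theta=\wh\theta_0+Mb^{-1/2}\Arg\{U\exp(-\ii b^{1/2}\wh\theta_0/M)\},
\]
where $\Arg$ takes values in $(-\pi,\pi]$. By Theorem~\ref{thm:means}(b), this needs no knowledge of the second stage. Once $a$ has been chosen, draw $V$ from its conditional density given $U$ and the data, and release
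\[
\wt\beta(a)=\wh\beta_*(a)+b^{-1/2}V,\qquad \wt B(a)=B(S^{spare}),
\]
where $S^{spare}$ is the pair covariance of the encoded spare blocks.

\section{Exact and Asymptotic Theory}\label{sec:theory}

\subsection{The Separated Estimators}

For the asymptotic statements, suppose that
\begin{equation}\label{eq:AL}
n^{1/2}\begin{pmatrix}\wh\theta-\theta\\ \wh\beta(a)-\beta(a)\end{pmatrix}
=n^{-1/2}\sum_{j=1}^n\begin{pmatrix}\psi(O_j)\\ \kappa(O_j)\end{pmatrix}+o_P(1).
\end{equation}
Here $(\psi,\kappa)$ has mean zero and covariance matrix $\Sigma$, and $\Sigma_{11}$ is nonsingular. Let $\mathcal R$ be a set of pairs $(P,a)$ on which this holds uniformly, in the sense of Appendix~A.1. A single pair satisfying (\ref{eq:AL}) always qualifies. We write $o_*(1)$ for a term whose norm exceeds any fixed positive number with a probability that tends to zero, uniformly on $\mathcal R$, when we take $\limsup_{n\to\infty}$ and then let $N\to\infty$.

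\begin{theorem}\label{thm:main}
Let $N\ge N_0(p,q,t)$.
\begin{itemize}
\item[(a)] For every $P$ and $a$, and with no assumption on the estimators, $\wt\theta$ is independent of $\{\wt\beta(a),\wt B(a)\}$. If $a$ is chosen as a measurable function of $\wt\theta$, then the conditional law of $\{\wt\beta(a),\wt B(a)\}$ given $\wt\theta$ is the law it would have if that value of $a$ had been fixed in advance.
\item[(b)] On $\mathcal R$ there is a $\Gamma\sim N(0,\Sigma_{11})$, independent of the data, such that
\begin{align*}
n^{1/2}(\wt\theta-\wh\theta)&=t^{1/2}\Gamma+o_*(1),\\
n^{1/2}\{\wt\beta(a)-\wh\beta(a)\}&=-t^{-1/2}\Sigma_{21}\Sigma_{11}^{-1}\Gamma+o_*(1).
\end{align*}
The two limit laws are therefore normal, with covariance matrices
\begin{equation}\label{eq:frontier}
(1+t)\Sigma_{11}\qquad\text{and}\qquad B_t=\Sigma_{22}+t^{-1}\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.
\end{equation}
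In addition, $\wt B(a)=B_t+o_*(1)$.
\end{itemize}
\end{theorem}

By a diagonal argument, $o_*(1)$ becomes $o_P(1)$ when $N=N_n\to\infty$ slowly enough, and one sequence $N_n$ serves countably many sets $\mathcal R$. If $\Sigma_{12}=0$ on $\mathcal R$, we may also let $t\to0$ slowly. Then $\wt\theta$ and $\wt\beta(a)$ are exactly independent under every distribution, and on $\mathcal R$ they differ from the full-sample estimators by $o_P(n^{-1/2})$.

For scalar $\beta$ we have $B_t=(1+\rho^2/t)\Sigma_{22}$, where $\rho\ge0$ is the multiple correlation of $\kappa$ with $\psi$. An ordinary split with the same first-stage variance trains on a fraction $1/(1+t)$ of the sample, and its second-stage variance is $(1+1/t)\Sigma_{22}$. If the two stages are to be inflated equally, the factor is $1+\rho$ for signed splitting and $2$ for ordinary splitting.

\subsection{A Matching Lower Bound}

Fix $P$ and $a$. Consider the paths $dP_s=(1+sg)\,dP$, where $g$ is bounded with mean zero. Suppose that $\theta$ and $\beta$ are defined along these paths, with derivatives $E(\psi g)$ and $E(\kappa g)$ at $s=0$. An estimator is \emph{regular} if $n^{1/2}$ times its error under $P_{n^{-1/2}}$ has a limit law that does not depend on $g$.

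\begin{proposition}\label{prop:lower}
Suppose a sequence of separations gives regular estimators of $\theta$ and $\beta$, whose limit laws have covariance matrices $A^\dagger$ and $B^\dagger$. If $A^\dagger\preceq(1+t)\Sigma_{11}$, then $B^\dagger\succeq B_t$. The estimators of Theorem~\ref{thm:main}, with $N_n\to\infty$ slowly, are regular and attain this bound.
\end{proposition}

The bound follows from the convolution theorem, and it would hold even if independence were required only in the limit. Thus, to first order, exact independence under all distributions costs no more than asymptotic independence.

\subsection{Exact Confidence Intervals}

Let the effect be a mean, $\beta(a)=E\{h_a(O)\}$ with $0\le h_a\le1$, and let $\wh\beta(a)$ be the sample mean. Put $\delta=N^{-1/25}$ and fix $\alpha\in(\delta,1)$. With $z$ the upper $(\alpha-\delta)/2$ quantile of the standard normal law, define
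\[
\mathcal C(a)=\wt\beta(a)\pm(Nb)^{-1/2}\{z\wt B(a)^{1/2}+\delta\}.
\]
The use of a vanishing correction to obtain finite-sample coverage follows Romano and Wolf (2000).

\begin{theorem}\label{thm:ci}
There is an $N_1(p,t)$ such that, for $N\ge N_1$, every $P$, every first-stage estimator and every measurable choice $a=a(\wt\theta)$,
\[
\pr\{\beta(a)\in\mathcal C(a)\mid\wt\theta\}\ge1-\alpha\qquad\text{almost surely}.
\]
If $\wh\theta$ satisfies (\ref{eq:AL}) at $P$, the half-width is $n^{-1/2}\{z_{\alpha/2}B_t^{1/2}+o_*(1)\}$, uniformly in $a$.
\end{theorem}

The second stage needs no continuity or complexity condition. In particular, $h_a$ may be selected by an arbitrary inspection of $\wt\theta$.

\section{Application to Scoring}\label{sec:scoring}

In Kravitz et al.\ (2019a), $\wh\theta$ solves $\sum_j\Psi(W_j,X_j,\theta)=0$, and $\wh\beta(a)$ solves $\sum_j\K(Y_j,X_j,\beta,a)=0$. Here $W$ and $Y$ are outcomes and $X$ collects the covariates. The influence functions are nonsingular linear transformations of $\Psi$ and $\K$.

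Suppose (\ref{eq:AL}) holds uniformly for $a$ near $\theta$, that $\Sigma$ is continuous in $a$, and that $\beta(a)$ has derivative $\dot\beta$ at $\theta$. Take $a=\wt\theta$. By Theorem~\ref{thm:main}, $n^{1/2}\{\wt\beta(\wt\theta)-\beta(\theta)\}$ has limiting covariance matrix
\[
B_t+(1+t)\dot\beta\,\Sigma_{11}\dot\beta\trans .
\]
If $W$ and $Y$ are independent given $X$ and $E(\Psi\mid X)=0$, then $\Sigma_{12}=0$. As $t\to0$ the matrix above tends to the covariance matrix of the stacked estimator, which is half that of a single equal split. If these modeling assumptions fail, the variance can increase, but Theorem~\ref{thm:main}(a) still holds.

At the other extreme, $\K$ may be a linear combination of the entries of $\Psi$. This can happen when one outcome is used in both stages. Then $\rho=1$, and Proposition~\ref{prop:lower} shows that an ordinary single split is already optimal among regular separations.

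\section{Discussion}\label{sec:discussion}

Every distribution-free way of producing two independent pieces is an average over sample splits, provided that signed rules are allowed. Ordinary splitting is forced if the data must be exactly recoverable. If the goal is to estimate parameters of fixed dimension, the price of exact independence is (\ref{eq:frontier}), and it vanishes when the influence functions are uncorrelated.

These results show what is possible, and they do not yet give a practical algorithm. The thresholds $N_0$ and $N_1$ from our proofs are very large, and we report no simulations. Below these thresholds one would use an ordinary split. Like a single split, the method is randomized. The interval in Theorem~\ref{thm:ci} covers the effect of the released score, and it requires that effect to be a bounded mean. It is not an exact interval for the effect of the population score.

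Two questions remain. One is to find signed rules that work well at moderate sample sizes. The other is how fast the dimension may grow before the obstruction in Corollary~\ref{cor:highdim} takes over.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 62, 441--444.
\item Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D., and Bien, J. (2025). Generalized data thinning using sufficient statistics. \emph{Journal of the American Statistical Association}, 120, 511--523.
\item Du, H., Liu, Z., Li, X., and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38, 1672--1689.
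\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17, 34--43.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Kravitz, E. S., Carroll, R. J., and Ruppert, D. (2019a). Sample splitting as an M-estimator with application to physical activity scoring. arXiv preprint.
\item Kravitz, E. S., Carroll, R. J., and Ruppert, D. (2019b). Finite sample hypothesis tests for stacked estimating equations. arXiv:1908.03968.
\item Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 135--146.
\item Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv preprint.
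\item McCarthy, P. J. (1969). Pseudo-replication: half samples. \emph{Review of the International Statistical Institute}, 37, 239--264.
\item Neufeld, A., Dharamshi, A., Gao, L. L., and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{Journal of Machine Learning Research}, 25(57).
\item Neufeld, A., Perry, R., and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.
\item Perry, R., Panigrahi, S., and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.
\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika}, 110, 597--614.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 28, 756--778.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics}, 21, 169--184.
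\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Annals of Statistics}, 46, 679--710.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\section*{Appendix: Technical Arguments}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Assumptions}

Uniformity on $\mathcal R$ means three things. The remainder in (\ref{eq:AL}) tends to zero in probability uniformly on $\mathcal R$. The variables $\|\psi(O)\|^2+\|\kappa(O)\|^2$ are uniformly integrable over $\mathcal R$. The eigenvalues of $\Sigma_{11}$ are bounded away from zero. None of this is used for the finite-sample statements.

Representations such as (\ref{eq:draw}) are realized on an enlarged probability space. The letter $C$ denotes constants that depend only on the dimensions and on $t$.

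\subsection{Proofs of Theorem \ref{thm:rep} and Corollary \ref{cor:highdim}}

We use the following fact repeatedly. Let $P=\sum_lp_l\delta_{y_l}$ have finite support, and let $\varphi$ be a symmetric function of $r$ observations. Then $E_P\varphi$ is a homogeneous polynomial of degree $r$ in $p$, whose coefficients are positive multiples of the values of $\varphi$. A homogeneous polynomial of given degree is determined by its values on the simplex. Hence $\varphi$ is determined by its expectations.

\medskip\noindent\emph{Part (a).}
If (\ref{eq:rep}) holds, the law of $(U,V)$ is $E_PF\otimes E_PG$. Both factors have mass one, so they are the marginal laws, and $Q$ is a separation.

For the converse, fix $o_0\in\mathcal O$. For a bounded symmetric $\varphi$ on $\mathcal O^n$ and $0\le j\le n$, put
\[
\varphi_j(o_1,\dots,o_j)=\int\varphi\;d\big\{(\delta_{o_1}-\delta_{o_0})\otimes\cdots\otimes(\delta_{o_j}-\delta_{o_0})\otimes\delta_{o_0}^{\,n-j}\big\}.
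\]
Expanding $P^n=\{\delta_{o_0}+(P-\delta_{o_0})\}^n$ gives $E_P\varphi=\sum_j\binom njE_P\varphi_j$. The \emph{degree} of $\varphi$ is the largest $j$ with $\varphi_j\not\equiv0$, and constants have degree zero.

For $P=\delta_{o_0}+\sum_ls_l(\delta_{y_l}-\delta_{o_0})$ we have
\[
E_P\varphi_j=\sum_{l_1,\dots,l_j}s_{l_1}\cdots s_{l_j}\varphi_j(y_{l_1},\dots,y_{l_j}).
\]
Thus $E_P\varphi$ is a polynomial in $s$ whose degree is at most that of $\varphi$. Because $\varphi_j$ is symmetric, the two degrees agree once the $y_l$ include a tuple at which the top $\varphi_j$ is nonzero.

Let $\varphi^{\mathcal E}(o)=Q(U\in\mathcal E\mid o)$, and let $r_U$ be the largest degree of $\varphi^{\mathcal E}$ over measurable sets $\mathcal E$. Define $r_V$ in the same way. Choose sets $\mathcal E,\mathcal E'$ and one finite list of points that realize both degrees. The identity
\[
\pr(U\in\mathcal E)\,\pr(V\in\mathcal E')=\pr(U\in\mathcal E,V\in\mathcal E')
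\]
holds for $s$ in an open set, and its right side has degree at most $n$. Degrees of nonzero polynomials add, so $r_U+r_V\le n$. (This is trivial if either degree is zero.)

For any $r$ with $r_U\le r\le n$, define
\begin{equation}\label{eq:F}
F(\mathcal E\mid o_1,\dots,o_r)=\sum_{j=0}^r\binom nj\binom rj^{-1}\sum_{I\subset\{1,\dots,r\},\,|I|=j}\varphi_j^{\mathcal E}(o_I).
\end{equation}
This is a finite linear combination of Markov kernels. It is symmetric, it has mass one, and $E_PF$ is the law of $U$. Take $r=r_U$, and define $G$ similarly on $n-r\ge r_V$ observations. On rectangles, the two sides of (\ref{eq:rep}) are symmetric functions with the same expectations, so they are equal. Finite signed measures that agree on rectangles agree everywhere.

\medskip\noindent\emph{Part (b).}
For $y_1\ne o_0$, the event $V=(y_1,\dots,y_1)$ has probability $s_1^m$. Hence $r_V\ge m$ and $r_U\le n-m$. Use (\ref{eq:F}) with $r=n-m$, and let $G$ report its $m$ observations in random order. Then (\ref{eq:rep}) follows as before. For $P=\sum_lp_l\delta_{y_l}$,
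\[
p_1^m\,E_PF(\mathcal E\mid\cdot)=\pr\{U\in\mathcal E,\ V=(y_1,\dots,y_1)\}.
\]
Both sides are homogeneous of degree $n$, and the right side has nonnegative coefficients. Therefore $F\ge0$.

\medskip\noindent\emph{Part (c).}
Restrict $P$ to an arbitrary finite set containing $o_0$. Let $p^0$ be uniform on this set, and let $\lambda_1,\lambda_2$ be the laws of $U,V$ under $p^0$. A $\lambda_1$-null set is null for $U$ under every $p$, and so it is null for every $F(\cdot\mid y)$. Thus $U$ has a $\lambda_1$-density $f_u(p)$ that is a homogeneous polynomial of degree $r$. Its coefficients are positive multiples of the densities of the $F(\cdot\mid y)$, and $f_u(p^0)=1$. Define $g_v(p)$ similarly.

Let $T(U,V)$ be the vector of cell counts of the sample. The likelihood ratio of the sample is $(p/p^0)^{T}$ in multi-index notation. It is a function of $(U,V)$, so it is also the likelihood ratio of $(U,V)$. Consequently, for almost all $(u,v)$,
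\[
f_u(p)g_v(p)=(p/p^0)^{T(u,v)}
\]
for all rational $p$, and hence identically. The factors of a monomial are monomials. So $f_u(p)=(p/p^0)^{T_1(u)}$ and $g_v(p)=(p/p^0)^{T_2(v)}$, with $T_1(u)+T_2(v)=T(u,v)$.

It follows that $F$ and $G$ are nonnegative. It also follows that, under $F(\cdot\mid y)\otimes G(\cdot\mid y')$, the function $T$ returns the unordered sample $(y,y')$. To recover $y$ from $U$ alone, draw $V'$ from $G(\cdot\mid o_0,\dots,o_0)$, compute $T(U,V')$, and delete $n-r$ copies of $o_0$. The same argument applies to $V$. \qed

\medskip\noindent\emph{Corollary \ref{cor:highdim}.}
Label the pieces so that $r=r_U\le n/2<d$. By (\ref{eq:F}), $F$ is bounded above by a finite multiple of a Markov kernel on $r$ observations. It is therefore enough to treat an ordinary randomized estimator based on $r$ observations.

Give $\theta$ the prior $N(0,s^2I_d)$. The posterior law of $\theta_l$ is normal, with standard deviation at least $s\ell$. Here $\ell$ is the length of the projection of the $l$th unit vector on the null space of the design, and $\ell>0$ almost surely. The average probability of an error at most $R$ is then bounded by $E\min\{1,R/(s\ell)\}$. This tends to zero as $s\to\infty$. \qed

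\subsection{A Positivity Lemma}

\begin{lemma}\label{lem:pos}
There is an absolute constant $C_0\ge1$ with the following property. Let $R$ be entire on $\mathbb C^k$, with $R(0)=1$ and $R(-\omega)=\overline{R(\omega)}$ for real $\omega$. Suppose that $|R(\omega)-1|\le1/2$ for all complex $\omega$ with $\max_l|\omega_l|\le2kC_0$. Then $\phi_\nu R$ is the characteristic function of a continuous density lying between $\nu/2$ and $3\nu/2$.
\end{lemma}

\begin{proof}
Begin in one dimension. The formula for $\phi_\nu$ follows from the Cauchy characteristic function $e^{-|\omega|}$. For $j\ge1$, the function $\omega^j\phi_\nu(\omega)$ is continuous, piecewise smooth, bounded by one and supported on $[-1,1]$. Its derivative has total variation $O(j^2)$. Fourier inversion and two integrations by parts give $(1+y^2)|\nu^{(j)}(y)|=O(j^2)$, uniformly in $y$. Since $(1+y^2)\nu(y)$ is bounded away from zero, $|\nu^{(j)}|\le C_0^j\nu$ for some $C_0\ge1$. In $k$ dimensions this gives $|\partial^{J}\nu|\le C_0^{|J|}\nu$ for every multi-index $J$.

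Write $R(\omega)=1+\sum_{J\ne0}r_J\omega^J$. Cauchy's estimate gives $|r_J|\le\frac12(2kC_0)^{-|J|}$. The series converges uniformly on the support of $\phi_\nu$. Hence the inverse Fourier transform of $\phi_\nu R$ is $\nu+\sum_{J\ne0}r_J(\ii\partial)^J\nu$. This function is continuous, and it is real by the symmetry of $R$. It differs from $\nu$ by at most
\[
\tfrac12\big[\{1-1/(2k)\}^{-k}-1\big]\nu\le\nu/2 .
\]
It is therefore positive and integrable, and its integral is $\phi_\nu(0)R(0)=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:means}}

Fix the data. Put $\gamma=\Lambda M^2\tau^{-2}N^{-1/4}\le\gamma_k$. Since $N^{-1/4}\le\gamma$, a small $\gamma_k$ forces $N$ to be large. We may thus assume that the number $N'=N/2-2L$ of divided pairs is at least $N/4$.

Let $I$ be the set of divided pairs. For any set of pairs, write $\bar x$ with that superscript for the mean of all their members. Put $\omega^-=(\omega_1,-\omega_2)$. Given $I_1$ and $I_2$, the pairs in $I$ are divided by independent fair signs. Averaging over the signs gives
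\[
\ave\,\exp\{\ii N^{1/2}(\omega_1\trans\bar\xi_{in}+\omega_2\trans\bar\eta_{out})\}
=\exp(\ii N^{1/2}\omega\trans\bar x^{I})\prod_{j\in I}\cos y_j,\qquad y_j=\frac{N^{1/2}}{N'}\,d_j\trans\omega^- .
\]
Define the quadratic form
\[
\Omega(S,S')=\omega_1\trans\{2S_{11}-A(S_{11})\}\omega_1+\omega_2\trans\{2S'_{22}-B(S')\}\omega_2 .
\]
The cross terms in $\omega\trans\wh S\omega$ and $(\omega^-)\trans\wh S\omega^-$ have opposite signs, and so
\[
\Omega(\wh S,\wh S)-(\omega^-)\trans\wh S\omega^-=-\omega\trans D(\wh S)\omega .
\]
This gives the exact factorization
\begin{equation}\label{eq:factor}
\Phi(\omega)=\exp\{\ii N^{1/2}\omega\trans\bar x-\tfrac12\omega\trans D(\wh S)\omega\}\;\phi_\nu(\tau\omega)R(\omega),
\end{equation}
where $R(\omega)$ is the average over $(I_1,I_2)$ of
\begin{equation}\label{eq:R}
\exp\{\ii N^{1/2}\omega\trans(\bar x^I-\bar x)\}\cdot
\exp\big[\tfrac12\{\Omega(S^{I_1},S^{I_2})-\Omega(\wh S,\wh S)\}\big]\cdot
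\Big[e^{(\omega^-)\trans\wh S\omega^-/2}\prod_{j\in I}\cos y_j\Big].
\end{equation}
The function $R$ is entire, $R(0)=1$, and $R(-\omega)=\overline{R(\omega)}$ for real $\omega$.

We now bound the three factors in (\ref{eq:R}) for complex $\omega$ with $\max_l|\omega_l|\le2kC_0/\tau$. Put
\[
H=L^{1/2}\sum_{l=1}^2\big(\|\bar x^{I_l}-\bar x\|/M+\|S^{I_l}-\wh S\|/M^2\big).
\]
Each $I_l$ is a simple random sample of $L$ pairs. A mean of $L$ draws without replacement from numbers in $[-1,1]$ deviates from its expectation by more than $s$ with probability at most $2\exp(-Ls^2/2)$ (Hoeffding, 1963). Applying this to each entry shows that $\ave\,e^H\le C$.

Since $\bar x^I-\bar x=-(L/N')\sum_l(\bar x^{I_l}-\bar x)$ and $N^{1/2}L/N'\le4$, the exponent of the first factor has modulus at most $CM\tau^{-1}L^{-1/2}H\le C\gamma H$. By the Lipschitz condition, the exponent of the second has modulus at most $C\Lambda M^2\tau^{-2}L^{-1/2}H\le C\gamma H$.

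For the third factor, $|y_j|\le CM\tau^{-1}N^{-1/2}\le C\gamma$. For small $\gamma_k$ we therefore have $\log\cos y_j=-y_j^2/2+O(|y_j|^4)$. Moreover,
\[
\sum_{j\in I}|y_j|^4\le CM^4\tau^{-4}N^{-1}\le C\gamma,\qquad
\Big|\sum_{j\in I}y_j^2-(\omega^-)\trans\wh S\omega^-\Big|\le CM^2\tau^{-2}L/N\le C\gamma .
\]

Thus (\ref{eq:R}) is the exponential of a number with modulus at most $C\gamma(1+H)$. When $C\gamma\le1$, convexity gives
\[
|R(\omega)-1|\le\ave\,\{e^{C\gamma(1+H)}-1\}\le C\gamma\,\ave\,e^{1+H}.
\]
This is at most $1/2$ if $\gamma_k$ is small enough, for every data set.

Apply Lemma~\ref{lem:pos} to $R(\cdot/\tau)$. It shows that $\phi_\nu(\tau\omega)R(\omega)$ is the characteristic function of $\tau\zeta$, where $\zeta$ has a continuous density between $\nu/2$ and $3\nu/2$. By (\ref{eq:budget}), the other factor in (\ref{eq:factor}) is a normal characteristic function. This proves (a).

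Part (b) holds because $\Phi(\omega_1,0)=\ave\,f_{in}(\omega_1)$.

For (c), note that on each split $f_{in}$ and $f_{out}$ are bounded functions of disjoint sets of observations. Their expectations do not depend on the split. Hence the unconditional characteristic function of the draw is
\begin{equation}\label{eq:product}
E\Phi(\omega)=Ef_{in}(\omega_1)\;Ef_{out}(\omega_2).
\end{equation}
Both factors equal one at the origin, so $U$ and $V$ are independent. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Part (a).}
Condition on the anchor and spare blocks. For fixed $a$, the encoded working blocks are then independent and identically distributed. Let $w_a(u,v)$ be the continuous density of $(U,V)$ given the data. By (\ref{eq:draw}) and dominated convergence, $\int w_a(u,v)\,dv$ is continuous in $u$. It therefore equals the first-stage density at every $u$, whatever $a$ is.

Fourier inversion of (\ref{eq:product}) gives $Ew_a(u,v)=f(u)g_a(v)$ for every $u$, $v$ and $a$. The density $f$ depends neither on $a$ nor on the conditioning blocks. The density $g_a$ depends on those blocks only through the second anchor.

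Now let $a$ be a function of $\wt\theta$, and hence of $(U,\wh\theta_0)$. Since the identity holds pointwise, the two-stage draw has density $f(u)g_{a(u,\wh\theta_0)}(v)$. It follows that $(U,\wh\theta_0)$ is independent of the second anchor and the spare blocks. Given all of these, $V$ has density $g_a$. This is the assertion, and a constant $a$ gives independence.

\medskip\noindent\emph{Part (b).}
Write $e_j=b^{1/2}(\wh\theta_j-\theta)$ and $e_j'=b^{1/2}\{\wh\beta_j(a)-\beta(a)\}$ for the errors of block $j$. Bars denote means over the working blocks. Since $Nb/n\to1$ in the iterated limit, applying (\ref{eq:AL}) at sizes $n$ and $b$ gives
\begin{equation}\label{eq:dc}
n^{1/2}(\wh\theta-\theta)=N^{1/2}\bar e+o_*(1),\qquad n^{1/2}\{\wh\beta(a)-\beta(a)\}=N^{1/2}\bar e'+o_*(1).
\end{equation}

Multiply the $l$th coordinate of $U$ and of each $\xi_j$ by $\exp(-\ii b^{1/2}\theta_l/M)$. This is a nonrandom orthogonal map, under which $D$ is equivariant and $B$ is invariant. So (\ref{eq:draw}) continues to hold, with a standard normal $Z$ and with $\tau\|\zeta\|=o_*(1)$. We work in these coordinates, where $\xi_j=M\exp(\ii e_j/M)$. Let $\Sigma^\circ$ be the covariance matrix of $(\ii\psi,\kappa)$, viewed as a real vector. We claim that the following are all $o_*(1)$:
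\begin{itemize}
\item[(i)] the largest of all the block errors, divided by $M$;
\item[(ii)] $N^{-1/2}\sum_{j=1}^N\{M\sin(e_j/M)-e_j\}$ and $N^{-1}\sum_{j=1}^N\{\cos(e_j/M)-1\}$;
\item[(iii)] $\epsilon^{-2}(\wh S-\Sigma^\circ)$ and $\epsilon^{-2}(S^{spare}-\Sigma^\circ)$.
\end{itemize}

For fixed $N$, these are continuous functions of $\Sigma$ and of finitely many block errors. Along any sequence in $\mathcal R$ on which $\Sigma$ converges, Lindeberg's theorem shows that the block errors converge to independent normal vectors. By the portmanteau theorem, it is enough to check the claim as $N\to\infty$ for independent $N(0,\Sigma)$ errors, uniformly over bounded $\Sigma$.

For such errors the maximum in (i) is $O_P\{(\log N)^{1/2}\}$, which proves (i). In particular, with probability tending to one no $\eta_j$ is clipped. In (ii), the sine terms have mean zero by symmetry and variance $O(M^{-4})$, while the cosine terms have absolute mean $O(M^{-2})$. For (iii), an unclipped $x_j$ equals $(\ii e_j,e_j')$ plus a shift common to all blocks, plus $O\{(\|e_j\|^2+\|e_j\|^3)/M\}$. Both pair covariances are thus $\Sigma^\circ+O_P(M^{-1}+N^{-1/4})$. Since $\epsilon^{-2}=M^{2/3}$, the claim follows.

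On bounded sets of nonnegative definite matrices, the maps in (\ref{eq:AB}) have Lipschitz constant $O(\epsilon^{-2})$. As $\epsilon\to0$, $B(\Sigma^\circ)\to B_t$ and $D(\Sigma^\circ)\to D_0$, where $D_0$ is the covariance matrix of
\[
(\ii t^{1/2}\Gamma,\ -t^{-1/2}\Sigma_{21}\Sigma_{11}^{-1}\Gamma),\qquad\Gamma\sim N(0,\Sigma_{11}).
\]
By (iii), $\wt B(a)=B_t+o_*(1)$ and $D(\wh S)^{1/2}Z=D_0^{1/2}Z+o_*(1)$. Writing $D_0^{1/2}Z$ in the displayed form defines $\Gamma$, which is independent of the data. Then (\ref{eq:draw}), (i) and (ii) give
\begin{gather*}
\mathrm{Re}\,U_l=M\{1+o_*(1)\},\qquad N^{1/2}\,\mathrm{Im}\,U=N^{1/2}\bar e+t^{1/2}\Gamma+o_*(1),\\
N^{1/2}(V+e_*')=N^{1/2}\bar e'-t^{-1/2}\Sigma_{21}\Sigma_{11}^{-1}\Gamma+o_*(1).
\end{gather*}

By definition, $b^{1/2}\{\wt\beta(a)-\beta(a)\}=V+e_*'$ and $b^{1/2}(\wt\theta-\theta)=e_0+M\Arg(Ue^{-\ii e_0/M})$. Both $\Arg U$ and $e_0/M$ are $o_*(1)$. Hence, with probability tending to one, the last expression equals $M\Arg U=M\arctan(\mathrm{Im}\,U/\mathrm{Re}\,U)$. This is $\mathrm{Im}\,U+N^{-1/2}o_*(1)$. Comparison with (\ref{eq:dc}) completes the proof. \qed

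\subsection{Proof of Proposition \ref{prop:lower}}

The two estimators are independent along every path. They are therefore jointly regular, and their joint limit law has covariance matrix $\diag(A^\dagger,B^\dagger)$. The bounded mean-zero functions form a dense linear subspace of the mean-zero functions in $L^2(P)$, so $(\psi,\kappa)$ is the efficient influence function. The convolution theorem then states that the limit law is the convolution of $N(0,\Sigma)$ with another law (van der Vaart, 1998, Theorem 25.20). Hence $\diag(A^\dagger,B^\dagger)\succeq\Sigma$, and
\[
\begin{pmatrix}t\Sigma_{11}&-\Sigma_{12}\\-\Sigma_{21}&B^\dagger-\Sigma_{22}\end{pmatrix}\succeq0 .
\]
Taking the Schur complement gives $B^\dagger\succeq B_t$.

By Theorem~\ref{thm:main}(b), the scaled errors of our estimators are the linear terms in (\ref{eq:AL}), plus normal noise independent of the data, plus $o_P(1)$. Le Cam's third lemma shows that they are regular. \qed

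\subsection{Proof of Theorem \ref{thm:ci}}

By Theorem~\ref{thm:main}(a), it is enough to prove coverage for a fixed $a$. Condition on the second anchor. Let $\Sigma^*\in\mathcal S$ be the conditional covariance matrix of an encoded block, and put $\mu=-e_*'$, so that $\eta_j=[\mu+e_j']_M$.

Hoeffding's inequality gives $\pr(|e_j'|>s)\le2e^{-2s^2}$ for every block. Hence $|\mu|\le M/2$ outside an event of probability at most $2e^{-M^2/2}\le C\tau$. When $|\mu|\le M/2$,
\[
N^{1/2}|E\eta_j-\mu|\le N^{1/2}E(|e_j'|-M/2)_+\le CN^{1/2}e^{-M^2/2}\le C\tau .
\]
By (\ref{eq:draw}), there is a standard normal $Z_1$, independent of the data, such that
\[
(Nb)^{1/2}\{\wt\beta(a)-\beta(a)\}
=N^{1/2}(\bar\eta-E\eta_j)+N^{1/2}(E\eta_j-\mu)+D_{22}(\wh S)^{1/2}Z_1+\tau\zeta_2 .
\]

Consider $N$ independent copies of a centered variable with variance $\sigma^2$ and third absolute moment $m_3$. Their standardized sum is within Wasserstein distance $m_3/(\sigma^3N^{1/2})$ of the standard normal law (Goldstein, 2010). Here $m_3\le2M\sigma^2$. So there is a standard normal $Z_2$, independent of $Z_1$, with
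\[
E\big|N^{1/2}(\bar\eta-E\eta_j)-(\Sigma_{22}^*)^{1/2}Z_2\big|\le2MN^{-1/2}\le C\tau .
\]

Both $\wh S$ and $S^{spare}$ are within $CM^2N^{-1/4}$ of $\Sigma^*$ in mean. By the Lipschitz condition and (\ref{eq:cond}),
\[
E|D_{22}(\wh S)-D_{22}(\Sigma^*)|+E|\wt B(a)-B(\Sigma^*)|\le C\tau^2 .
\]
Use $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$ and the Cauchy--Schwarz inequality. They show that replacing $D_{22}(\wh S)$ by $D_{22}(\Sigma^*)$ changes the expansion by at most $C\tau$ in mean. The two normal terms then sum to $B(\Sigma^*)^{1/2}Z_3$, with $Z_3$ standard normal. Replacing $B(\Sigma^*)$ by $\wt B(a)$ costs at most another $C\tau$. Finally, the bound on the density of $\zeta$ gives $\pr(\tau|\zeta_2|>s)\le C\tau/s$.

Markov's inequality now yields, unconditionally,
\[
\pr\Big[\big|(Nb)^{1/2}\{\wt\beta(a)-\beta(a)\}-\wt B(a)^{1/2}Z_3\big|>\delta\Big]\le C\tau/\delta=CN^{-3/50}.
\]
The right side is at most $\delta=N^{-2/50}$ for $N\ge N_1(p,t)$. The interval therefore misses with probability at most $\pr(|Z_3|>z)+\delta=\alpha$.

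Sample means of functions with values in $[0,1]$ satisfy the conditions of Appendix~A.1 uniformly in $a$. The statement about the width thus follows from Theorem~\ref{thm:main}(b). \qed

\end{document}
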